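\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Reg}{Reg}

\title{Online Learning for Robust Markov Decision Processes via the Rank of the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust policy is learned on the nominal system but judged on the worst-case system, which may visit states that the nominal one almost never reaches. Online guarantees for robust Markov decision processes (MDPs) usually exclude this mismatch by assumption. We show that it is governed by the rank of the adversary. Suppose that the probability added by the adversary is dominated by a matrix of rank $r$ whose entries are at most $\Lambda$ times the nominal ones in absolute value. Then the worst-case occupation measure is at most $(50\Lambda^2H)^r$ times the nominal one, where $H$ is the effective horizon. This bound does not involve the number of states, a mixing time or a smallest transition probability, and it is sharp up to the constant $50$. As a consequence, the minimax number of episodes needed to learn a robust policy grows like $H^{r+O(1)}$. Both \texttt{sa}- and \texttt{s}-rectangular $L_p$ robust MDPs have rank one, and we learn them from polynomially many episodes with a model-free algorithm and no coverage assumption. Forbidden transitions are harmless for planning, but they can make learning exponentially hard. For every collection of allowed successor sets, we determine the exponent of $H$ up to an additive $4$. We also show that the number of states can be replaced by the rank in the classical entrywise perturbation bound for Markov chains.
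\end{abstract}

\section{Introduction}
A robust MDP asks for a policy that performs well on every model in an uncertainty set around a nominal model \cite{iyengar,nilim,wiesemann}. For many sets, robustness amounts to regularization \cite{derman}. Kumar, Levy, Wang and Mannor \cite{source} made this explicit for rectangular $L_p$ balls. Their robust Bellman operator is the nominal one minus a penalty, and the penalty sees the value function through a single number, its $q$-variance. They concluded that robust planning costs about as much as ordinary planning, and observed that forbidden transitions require only a small change in the formulas. Their main motivation was online, model-free learning, whose analysis they left open.

The obstacle to online learning has since turned out to be statistical. Data come from the nominal kernel, while errors are weighted by the occupation measure of the worst-case kernel. The two measures can differ by a factor exponential in the horizon, and learning can then be exponentially hard \cite{lu,he}. Positive results assume an exploratory behavior policy \cite{wangzou}, a fail state \cite{liuxu,lu}, a lower bound on the transition probabilities \cite{latham}, or directly a bound on the ratio of the two measures \cite{he,ghosh}. That ratio depends on the unknown model, so the learner cannot check the last assumption. This leaves a basic question: \emph{which uncertainty sets can be learned online whatever the nominal model is?}

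The single number in the penalty of \cite{source} suggests an answer. It means that the adversary pushes in the same direction from every state, so its perturbation has rank one \cite{rpg}. We prove that the adversary's advantage compounds once per dimension of its perturbation, however many steps and states it acts on.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item A sharp bound $(50\Lambda^2H)^r$ on the ratio of occupation measures for an adversary of rank $r$ (Theorem~\ref{th:rank}).
\item A horizon-free bound for small perturbations. It shows that the relative condition number of a Markov chain along directions of rank $r$ is at most $2r$, and this constant is optimal (Theorem~\ref{th:cond}).
\item Online algorithms and a lower bound which place the exponent of $H$ in the minimax sample complexity between $r$ and $r+4$ (Theorems~\ref{th:upper} and~\ref{th:lower}). In particular, the $L_p$ robust MDPs of \cite{source} can be learned model-free from polynomially many episodes, for all $p$ and all admissible radii.
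\item A dichotomy for forbidden transitions. A family of patterns is polynomially learnable if and only if a combinatorial parameter, the depth, is bounded on it (Corollary~\ref{co:main}).
\end{itemize}

\section{Preliminary}
\subsection{Notations}
The state and action spaces $\cS,\cA$ are finite, with sizes $S$ and $A\ge2$. We write $\Delta_{\mathcal C}$ for the probability simplex over $\mathcal C$, $\one_N$ for the indicator vector of $N$, and $x_+=\max(x,0)$. Inequalities and absolute values of vectors and matrices are entrywise. A matrix is substochastic if it is nonnegative with row sums at most one. The symbol $\tilde O$ hides logarithmic factors.

\subsection{Markov Decision Processes}
The discount factor is $\gamma\in(0,1)$, the effective horizon is $H=1/(1-\gamma)$, and the initial distribution is $\mu$. For a kernel $P$ and a stationary policy $\pi$, let $P^\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a)$, and define $R^\pi$ likewise for a reward function $R$. For a substochastic matrix $M$, put
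\[G_M=(I-\gamma M)^{-1}.\]
The value function of $\pi$ is $G_{P^\pi}R^\pi$. Its occupation measure is $\mu^\top G_{P^\pi}$, which has total mass $H$.

\subsection{Robust Markov Decision Processes}
As in \cite{source}, the uncertainty set is a nominal model plus \texttt{s}-rectangular noise,
\[\cU=(R_0,P_0)+\times_{s\in\cS}\cD_s .\]
Each $\cD_s$ is a compact convex set of pairs $(\xi,\delta)$, where $\xi\in\mathbb R^{\cA}$ is reward noise and $\delta\in\mathbb R^{\cA\times\cS}$ is kernel noise. Every model in $\cU$ is required to have a valid kernel and rewards in $[-1,1]$. The \texttt{sa}-rectangular sets are a special case. With $Q^v=R_0+\gamma P_0v$, the robust Bellman operator is
\begin{gather*}
(\cT^\pi v)(s)=\ip{\pi_s}{Q^v(s,\cdot)}-\Omega_s(\pi_s,v),\\
\Omega_s(\pi_s,v)=\max_{(\xi,\delta)\in\cD_s}-\sum_a\pi_s(a)\big(\xi_a+\gamma\ip{\delta_a}{v}\big).
\end{gather*}
The operators $\cT^\pi$ and $\cT^*=\max_\pi\cT^\pi$ are monotone $\gamma$-contractions. Their fixed points are the robust value $v^\pi$ and the optimal robust value $v^*$ \cite{wiesemann}. A \emph{worst-case model} for $\pi$ is a pair $(R,P)\in\cU$ with $v^\pi=R^\pi+\gamma P^\pi v^\pi$. Any choice of maximizers in $\Omega_s(\pi_s,v^\pi)$ gives one.

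In an \texttt{s}-rectangular $L_p$ robust MDP, $\cD_s$ is given by $\|\xi\|_p\le\alpha_s$, $\|\delta\|_p\le\beta_s$ and zero row sums of $\delta$. Theorem 2 of \cite{source} states that, with $1/p+1/q=1$,
\begin{equation}\label{eq:lp}
\Omega_s(\pi_s,v)=\big(\alpha_s+\gamma\beta_s\kappa_q(v)\big)\|\pi_s\|_q,\qquad \kappa_q(v)=\min_{\omega\in\mathbb R}\|v-\omega\one\|_q .
\end{equation}
The \texttt{sa}-rectangular version has one ball for each action. With \emph{forbidden transitions}, the nominal row and the noise of a pair $z=(s,a)$ are supported on an allowed set $N(z)\subseteq\cS$.

\subsection{Online learning}
The learner knows $\gamma$, $\mu$ and the noise sets, but not $(R_0,P_0)$. An episode starts from $\mu$, follows $P_0$, and stops with probability $1-\gamma$ after each observed transition. Observed rewards lie in $[-1,1]$ and have mean $R_0$. If the stationary policy $\pi_k$ is played in episode $k$, the regret is
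\[\Reg(T)=\E\sum_{k=1}^T\ip{\mu}{v^*-v^{\pi_k}}.\]
The \emph{sample complexity} of a class of robust MDPs is the least number of episodes after which some algorithm outputs a stationary policy $\hat\pi$ with $\E\ip{\mu}{v^*-v^{\hat\pi}}\le\epsilon$ on every member. Outputting a uniformly random $\pi_k$ achieves this once $\Reg(T)\le\epsilon T$.

The \emph{coverage constant} $\Gamma\ge1$ is the least number such that every stationary $\pi$ has a worst-case model with $G_{P^\pi}\le\Gamma\, G_{P_0^\pi}$. It is a discounted analogue of the visitation ratio of \cite{he}.

\section{Method}
We first bound $\Gamma$ from the structure of the uncertainty set. Theorems~\ref{th:rank} and~\ref{th:cond} do so through a rank, and Theorem~\ref{th:depth} does so through the pattern of allowed transitions. We then give an algorithm whose sample complexity is linear in $\Gamma$ up to logarithms. The main text contains proof outlines, and the appendix contains the full proofs.

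\begin{definition}
Let $\Lambda\ge1$ and let $M,M_0$ be substochastic. We call $M$ an \emph{$(r,\Lambda)$-perturbation} of $M_0$ if some real matrix $L$ satisfies
\[M\le M_0+L,\qquad |L|\le\Lambda M_0,\qquad \rank L\le r.\]
A robust MDP has \emph{rank at most $r$ with ratio $\Lambda$} if every stationary $\pi$ has a worst-case model for which $P^\pi$ is an $(r,\Lambda)$-perturbation of $P_0^\pi$.
\end{definition}

The matrix $L$ may have entries of both signs. It is only an upper envelope, so $M_0$, $M$ and $M-M_0$ may all have full rank.

\subsection{Low-rank perturbations}
\begin{theorem}[Coverage]\label{th:rank}
If $M$ is an $(r,\Lambda)$-perturbation of $M_0$, then
\[G_M\le(50\Lambda^2H)^r\,G_{M_0}.\]
For all $r\ge1$, $\Lambda\ge1$ and $H\ge2$, there is such a pair for which the ratio of two corresponding entries is at least $(\Lambda^2H/24)^r$.
\end{theorem}
\begin{proof}[Proof outline]
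We order the states by their nominal value and sweep a level through them. At each level, we add up the rows of $L$ below it, weighted by the perturbed occupation measure. Whenever the adversary's gain grows by a factor $49\Lambda^2H$, this sum acquires a new linearly independent direction. See Appendix~\ref{app:sweep}.
\end{proof}

A step-by-step likelihood ratio bound gives $(1+\Lambda)^t$ after $t$ steps. Theorem~\ref{th:rank} puts the rank in the exponent instead. It also says something about non-robust MDPs. If $P_0$ has rank $d$ and $\bar\pi$ is the uniform policy, then the choice $L=AP_0^{\bar\pi}$ shows that random play covers the states visited by any stationary policy within a factor $(50A^2H)^d$.

When the perturbation itself has low rank and cannot erase a transition, the horizon disappears.

\begin{theorem}[Condition number]\label{th:cond}
Let $M,M_0$ be stochastic with $\rank(M-M_0)\le r$. Suppose that $|M-M_0|\le\theta M_0$ off the diagonal, where $0<\theta<1$. Then, for every $\gamma$,
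\[(1-\theta)^{2r}\,G_{M_0}\le G_M\le(1-\theta)^{-2r}\,G_{M_0}.\]
If $M_0$ is irreducible, the same bounds hold for the stationary distributions. The exponent $2r$ cannot be reduced.
\end{theorem}
\begin{proof}[Proof outline]
We split the derivative of an entry of $G$ into $r+1$ groups of states, ordered by value. A linear dependence among the groups bounds the derivative by $2r$ times the entry. See Appendix~\ref{app:cond}.
\end{proof}

\subsection{$L_p$ robust MDPs and forbidden transitions}
We call the noise \emph{symmetric} if $-\delta$ is a possible kernel noise whenever $\delta$ is. We say that the regularizer \emph{uses $k$ statistics} if
\[\Omega_s(\pi_s,v)=\omega_{s,0}(\pi_s)+\sum_{i=1}^k\omega_{s,i}(\pi_s)\,\kappa^{(i)}(v)\]
for some functions $\omega_{s,i}$ and $\kappa^{(i)}$. The regularizer \eqref{eq:lp} uses one statistic.

\begin{table}[h]
\centering
\caption{Rank of the adversary}\label{tb:rank}
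\begin{tabular}{lll}
\toprule
uncertainty set & rank at most & ratio\\
\midrule
$L_p$ balls, \texttt{sa}- or \texttt{s}-rectangular & $1$ & $1$\\
$L_p$ balls with forbidden transitions & $\dim\operatorname{span}\{\one_{N(z)}\}$ & $1$\\
symmetric noise, regularizer with $k$ statistics & $k$ & $1$\\
any set with $P(s'|z)-P_0(s'|z)\le\Lambda\min_tP_0(t|z)$ & $1$ & $\Lambda$\\
any set with $P\le(1+\Lambda)P_0$ & $\rank P_0$ & $\Lambda$\\
\bottomrule
\end{tabular}

\smallskip
where the span is taken over the pairs $z$ that have kernel noise.
\end{table}

\begin{proposition}\label{pr:table}
The bounds in Table~\ref{tb:rank} hold. In the third row, if all kernels in $\cU$ also satisfy $|P-P_0|\le\theta P_0$ with $\theta<1$, then $\Gamma\le(1-\theta)^{-2k}$.
\end{proposition}

So $\Gamma\le50H$ for every $L_p$ robust MDP without forbidden transitions. If all radii are bounded below, then so are all transition probabilities, and coverage is easy. Our bound is uniform over the radii, which may vary arbitrarily between states and may vanish. The third row explains why regularization is relevant to online learning: a regularizer with few statistics forces an adversary of low rank.

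For forbidden transitions there is a finer parameter. A \emph{pattern} is a nonempty collection $\cN$ of sets of states, each with at least two elements. A robust MDP \emph{has pattern $\cN$ with ratio $\Lambda\ge1$} if each pair $z$ with kernel noise has an allowed set $N(z)\in\cN$ and a number $\eta(z)\ge0$ such that
\begin{equation}\label{eq:flat}
P(\cdot|z)-P_0(\cdot|z)\le\eta(z)\one_{N(z)}\le\Lambda P_0(\cdot|z)\qquad\text{for all kernels $P$ in }\cU.
\end{equation}
Pairs without kernel noise are unrestricted. The $L_p$ balls satisfy \eqref{eq:flat} with $\Lambda=1$ (Appendix~\ref{app:table}).

\begin{definition}
The \emph{depth} $w(\cN)$ is the length of a longest sequence $N_1,\dots,N_w\in\cN$ in which every set contains a state that lies in none of the earlier sets.
\end{definition}

\begin{theorem}[Forbidden transitions]\label{th:depth}
A robust MDP with pattern $\cN$ and ratio $\Lambda$ has
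\[\Gamma\le(37\Lambda^2S^2AH)^{w(\cN)}.\]
\end{theorem}
\begin{proof}[Proof outline]
We use the sweep of Theorem~\ref{th:rank} and extract one allowed set and one new state at each level. See Appendix~\ref{app:sweep}.
\end{proof}

The depth never exceeds $\dim\operatorname{span}\{\one_N:N\in\cN\}$, and it can be much smaller. If each pair has at most $k$ forbidden successors, the depth is at most $k+1$, while the dimension can be $S$.

\subsection{Optimistic robust Q-learning}
Algorithm~\ref{alg} keeps an optimistic value $v$ and an optimistic estimate $Q$ of the \emph{nominal} backup $Q^v$. Robustness enters only through the regularizer. The algorithm stores $O(SA)$ numbers and is not told $r$, $\Lambda$ or $\Gamma$. For \texttt{s}-rectangular $L_p$ balls, line 3 is the threshold policy of \cite{source}. It needs to be computed only at visited states, and $\kappa_q(v)$ only once per episode.

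\begin{algorithm}[h]
\caption{Model-free algorithm for robust MDPs}\label{alg}
\textbf{Input}: number of episodes $T$, block size $m$. Set $\iota=\log(2SAT^2)$ and $b=H\sqrt{2\iota/m}$.
\begin{algorithmic}[1]
\STATE Initialize $v\equiv H$ and $Q\equiv H$. Give each pair an empty block, stored as a sum and a count.
\FOR{$k=1,\dots,T$}
\STATE For each $s$, let $F(s)$ be the maximum of $\ip{\pi_s}{Q(s,\cdot)}-\Omega_s(\pi_s,v)$ over $\pi_s\in\Delta_\cA$, and let $\pi_k(\cdot|s)$ attain it.
\STATE Play $\pi_k$ for one episode.
\FOR{each pair $z$ visited in the episode}
\STATE Add $X+\gamma v(s')$ to the block of $z$, where $X$ and $s'$ are the reward and next state at the first visit.
\STATE If the block has $m$ entries, set $Q(z)$ to their average plus $b$, and empty the block.
\ENDFOR
\STATE For each visited state $s$, set $v(s)\leftarrow\max\{-H,\min\{v(s),F(s)\}\}$.
\ENDFOR
\end{algorithmic}
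\end{algorithm}

The \emph{model-based variant} uses the same first-visit samples to form an empirical model $(\hat R,\hat P)$. At the start of each episode, a pair with $n\ge1$ samples gets
\[Q(z)=\hat R(z)+\gamma\ip{\hat P(\cdot|z)}{v}+b_n,\qquad b_n=H\sqrt{2(S+\iota)/n}.\]
A pair with no samples keeps $Q(z)=H$.

\section{Sample complexity}
\begin{theorem}[Upper bound]\label{th:upper}
With $m=\lceil32H^4\iota/\epsilon^2\rceil$, Algorithm~\ref{alg} satisfies
\[\Reg(T)\le\epsilon T/2+8\,\Gamma SAH^2m.\]
The model-based variant satisfies $\Reg(T)\le9H^2S\iota\sqrt{\Gamma AT}$.
\end{theorem}

The corresponding sample complexities are $\tilde O(\Gamma SAH^6/\epsilon^3)$ and $\tilde O(\Gamma S^2AH^4/\epsilon^2)$. The next result shows that no exploration strategy can remove the exponent in our bounds on $\Gamma$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\cN$ be any pattern of depth $w$ on $n$ states. Let $H\ge16w$ and $\epsilon\le1/64$. The robust MDPs with $n+w+2$ states, two actions, pattern $\cN$ and ratio $n$ have sample complexity at least
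\[\frac{1}{4096\,\epsilon^2}\Big(\frac{H}{8w}\Big)^{w}.\]
For every $w\ge1$ and $p\in[1,\infty]$, the same bound holds for $L_p$ robust MDPs with forbidden transitions, $2w+3$ states, rank at most $w$ and ratio $1$. This is true in both the \texttt{sa}- and the \texttt{s}-rectangular case.
\end{theorem}
\begin{proof}[Proof outline]
We place $w$ loops in series, each with a large leak and a slow exit. The adversary closes the leaks and reaches the end in about $H$ steps. The nominal system gets there with probability at most $(8w/H)^w$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{table}[h]
\centering
\caption{Sample complexity}\label{tb:sc}
\begin{tabular}{lll}
\toprule
class & upper bound $\tilde O$ & lower bound\\
\midrule
$L_p$ balls, model-free & $SAH^7/\epsilon^3$ & \\
$L_p$ balls & $S^2AH^5/\epsilon^2$ & \\
rank $r$ & $(50\Lambda^2H)^r\,S^2AH^4/\epsilon^2$ & $c\,(H/(8r))^r/\epsilon^2$\\
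any pattern of depth $w$ & $(37\Lambda^2S^2AH)^w\,S^2AH^4/\epsilon^2$ & $c\,(H/(8w))^w/\epsilon^2$\\
\bottomrule
\end{tabular}

\smallskip
where $c=1/4096$ and the lower bounds hold in the range given in Theorem~\ref{th:lower}.
\end{table}

\begin{corollary}\label{co:main}
\begin{enumerate}
\item Rectangular $L_p$ robust MDPs without forbidden transitions can be learned model-free from $\tilde O(SAH^7/\epsilon^3)$ episodes, for every admissible nominal model.
\item For the class of rank $r$, the exponent of $H$ in the sample complexity lies in $[r,r+4]$. For the class with any given pattern of depth $w$, it lies in $[w,w+4]$. Here $H\to\infty$ with the other parameters fixed as in Theorem~\ref{th:lower}.
\item The robust MDPs whose pattern belongs to a given family have sample complexity polynomial in $S,A,H,\Lambda,1/\epsilon$ if and only if the depth is bounded on that family.
\end{enumerate}
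\end{corollary}
\begin{proof}
The upper bounds follow by inserting Theorem~\ref{th:rank}, Proposition~\ref{pr:table} and Theorem~\ref{th:depth} into Theorem~\ref{th:upper}. The lower bounds are Theorem~\ref{th:lower}. If the depth is unbounded, take a pattern whose depth exceeds the degree of the proposed polynomial and let $H\to\infty$.
\end{proof}

\section{Conclusion and future work}
The cost of learning a robust policy from nominal trajectories is polynomial in the horizon, with degree equal to the rank of the adversary up to an additive constant. This confirms the expectation of \cite{source} that $L_p$ robust MDPs can be learned online and model-free. It also shows that forbidden transitions, which barely affect planning, decide whether such learning is feasible.

Some gaps remain. We have not determined the additive constant in the exponent, and the model-free bound has $\epsilon^{-3}$ in place of $\epsilon^{-2}$. The lower bound for a general pattern uses auxiliary states and sets that are larger than a ball inside the simplex, so a fixed transition graph with such balls may be easier than its depth suggests. Finally, Theorems~\ref{th:rank} and~\ref{th:cond} do not depend on $S$, which makes function approximation a natural next step.

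\begin{thebibliography}{99}\small
\bibitem{source} N. Kumar, K. Levy, K. Wang, S. Mannor. Efficient policy iteration for robust Markov decision processes via regularization. arXiv:2205.14327, 2022.
\bibitem{iyengar} G. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 2005.
\bibitem{nilim} A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 2005.
\bibitem{wiesemann} W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 2013.
\bibitem{derman} E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. \emph{NeurIPS}, 2021.
\bibitem{rpg} N. Kumar, E. Derman, M. Geist, K. Levy, S. Mannor. Policy gradient for rectangular robust Markov decision processes. \emph{NeurIPS}, 2023. arXiv:2301.13589.
\bibitem{wangzou} Y. Wang, S. Zou. Online robust reinforcement learning with model uncertainty. \emph{NeurIPS}, 2021.
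\bibitem{liuxu} Z. Liu, P. Xu. Distributionally robust off-dynamics reinforcement learning: provable efficiency with linear function approximation. \emph{AISTATS}, 2024.
\bibitem{lu} M. Lu, H. Zhong, T. Zhang, J. Blanchet. Distributionally robust reinforcement learning with interactive data collection: fundamental hardness and near-optimal algorithms. \emph{NeurIPS}, 2024.
\bibitem{he} Y. He, Z. Liu, W. Wang, P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. \emph{ICML}, 2025. arXiv:2511.05396.
\bibitem{ghosh} D. Ghosh, G. Atia, Y. Wang. Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048.
\bibitem{latham} B. Latham, M. Moharrami. Sublinear regret for online distributionally robust average-reward MDPs. arXiv:2612.48973.
\bibitem{agnostic} A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.
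\bibitem{ocinneide} C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 1993.
\bibitem{strehl} A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. \emph{ICML}, 2006.
\bibitem{grundy} B. Bre\v{s}ar, T. Gologranc, M. Milani\v{c}, D. Rall, R. Rizzi. Dominating sequences in graphs. \emph{Discrete Math.}, 2014.
\bibitem{pinkus} A. Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\end{thebibliography}

\appendix
\section{How to read appendix}
\begin{enumerate}
\item Section~\ref{app:related} discusses earlier work and the ideas taken from it.
\item Section~\ref{app:sweep} proves the sweeping lemma, and from it Theorems~\ref{th:rank} and~\ref{th:depth}.
\item Section~\ref{app:cond} proves Theorem~\ref{th:cond}, and Section~\ref{app:table} proves Proposition~\ref{pr:table}.
\item Sections~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{th:upper} and~\ref{th:lower}. They can be read independently of the rest.
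\end{enumerate}

\section{Related Work}\label{app:related}
\subsection*{$L_p$ robust MDPs}
The model, the formula \eqref{eq:lp}, the threshold policy and the notion of forbidden transitions come from \cite{source}, which builds on \cite{derman}. The follow-up \cite{rpg} shows that the worst-case kernel is a rank-one perturbation of the nominal kernel, and derives a formula for its occupation measure in order to compute policy gradients. We prove an entrywise inequality between the two measures, for every rank and for perturbations that are only dominated by a low-rank matrix.

\subsection*{Online robust reinforcement learning}
The closest work is by He et al.\ \cite{he}. For finite-horizon, \texttt{sa}-rectangular divergence balls, they prove upper and lower regret bounds in terms of a visitation ratio. They assume that the ratio is polynomial, and give exponentially hard instances otherwise. Lu et al.\ \cite{lu} prove hardness for total variation balls and avoid it by a vanishing minimal value assumption. The idea that a visitation ratio controls regret is thus not ours. Our contribution is to bound that ratio sharply from the structure of the uncertainty set. The block updates in Algorithm~\ref{alg} follow delayed Q-learning \cite{strehl}.

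\subsection*{Low-rank MDPs}
Bounds of the form $H^{O(d)}$ appear in agnostic policy search for non-robust MDPs of rank $d$ \cite{agnostic}. They rest on a linear recurrence for the expected rewards, which requires the whole kernel to have low rank. Here the nominal kernel is arbitrary.

\subsection*{Perturbation of Markov chains}
O'Cinneide \cite{ocinneide} proved that relative errors $\theta$ in the off-diagonal entries of an irreducible chain on $S$ states cause relative errors of at most $2S\theta+O(\theta^2)$ in its stationary distribution. Theorem~\ref{th:cond} replaces $S$ by the rank of the error. Our truncated test functions are those of the upcrossing and local time arguments for martingales. The linear dependence step in Lemma~\ref{le:der} is modeled on lower bounds for $n$-widths \cite{pinkus}. The depth of a pattern is known in combinatorics as the Grundy covering number \cite{grundy}.

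\section{Sweeping lemma}\label{app:sweep}
Let $M,M_0$ be substochastic with $M\le M_0+L$ and $|L|\le\Lambda M_0$, where $\Lambda\ge1$. Fix nonnegative vectors $\nu,g$, and put
\[h=G_{M_0}g,\qquad d^\top=\nu^\top G_M,\qquad h_0=\ip{\nu}{h}.\]
We want to compare $\ip dg=\nu^\top G_Mg$ with $h_0=\nu^\top G_{M_0}g$. If $h_0=0$, then $\ip dg=0$, because $M^t\le(1+\Lambda)^tM_0^t$ for all $t$. So we assume $h_0>0$.

\begin{lemma}\label{le:sweep}
Let $K>1$, let $n\ge0$ be an integer, and suppose that $\ip dg\ge(1+K^n)h_0$. Put $\phi_j=K^jh_0$. There are levels $0\le y_0\le\dots\le y_n$ and functions $\chi_j:\cS\to[0,1]$ such that the vectors
\[U_j=\gamma\sum_s\chi_j(s)d(s)L(s,\cdot),\qquad\psi_j=\min(h,y_j)\]
satisfy, for $0\le j\le n$:
\begin{enumerate}
\item[(a)] $\ip{U_j}{\psi_j}=\phi_j$;
\item[(b)] $\ip{|U_j|}{(h-y_j)_+}\le2\Lambda\phi_j$;
\item[(c)] $|\ip{U_j}{\psi_i}|\le3\Lambda H\phi_i$ for all $i<j$.
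\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{cut} is a level $y\ge0$ together with a function $\chi:\cS\to[0,1]$ that equals $1$ where $h<y$ and $0$ where $h>y$. For a cut, define
\[\psi=\min(h,y),\qquad U=\gamma\sum_s\chi(s)d(s)L(s,\cdot),\qquad\phi=\ip U\psi.\]
Suppose $h(s)\le y$. Since $\psi\ge0$, $M\le M_0+L$ and $h=g+\gamma M_0h$, we have
\[(\psi-\gamma M\psi)(s)\ge g(s)+\gamma\big(M_0(h-y)_+\big)(s)-\gamma(L\psi)(s).\]
Suppose $h(s)\ge y$. Since $\psi\le y$ and $M$ is substochastic, we have
\[(\psi-\gamma M\psi)(s)\ge y/H.\]
Multiply the first inequality by $\chi(s)d(s)$ and the second by $(1-\chi(s))d(s)$, and sum over $s$. The left sides add up to $d^\top(I-\gamma M)\psi=\ip\nu\psi\le h_0$. Hence every cut satisfies
\begin{equation}\label{eq:cut}
h_0+\phi\ \ge\ \sum_s\chi(s)d(s)\Big[g(s)+\gamma\big(M_0(h-y)_+\big)(s)\Big]+\frac yH\sum_s(1-\chi(s))d(s).
\end{equation}
All terms on the right are nonnegative.

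Start from the cut $y=0$, $\chi\equiv0$, and raise $y$ continuously to $\max h$. Whenever $y$ equals a value of $h$, pause and raise $\chi$ continuously from $0$ to $1$ on the states with that value. Along this path $y$ and $\chi$ are nondecreasing, and $\phi$ is continuous. At the start, $\phi=0$. At the end $\chi\equiv1$, so \eqref{eq:cut} gives $\phi\ge\ip dg-h_0\ge K^nh_0$. Let $(y_j,\chi_j)$ be the first cut on the path with $\phi=\phi_j$. These cuts occur in the order of $j$, and (a) holds.

At cut $j$, the left side of \eqref{eq:cut} is at most $2\phi_j$. Since $|L|\le\Lambda M_0$, the first sum in \eqref{eq:cut} gives (b).

For $i<j$, we have $0\le\chi_j-\chi_i\le1-\chi_i$. Every row of $L$ has $\ell_1$ norm at most $\Lambda$. So the second sum in \eqref{eq:cut}, at cut $i$, gives
\[|\ip{U_j-U_i}{\psi_i}|\le\Lambda y_i\sum_s(1-\chi_i(s))d(s)\le2\Lambda H\phi_i.\]
Adding $\ip{U_i}{\psi_i}=\phi_i$ proves (c).
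\end{proof}

\subsection{Proof of Theorem~\ref{th:rank}}
If $r=0$, then $M\le M_0$ and the claim is immediate. Let $r\ge1$ and $K=49\Lambda^2H$. Suppose that $\ip dg\ge(1+K^r)h_0$, and apply Lemma~\ref{le:sweep} with $n=r$. For $i>j$ we have $0\le\psi_i-\psi_j\le(h-y_j)_+$, so (a) and (b) give $|\ip{U_j}{\psi_i}|\le3\Lambda\phi_j$.

Consider the $(r+1)\times(r+1)$ matrix
\[B_{ji}=(7\Lambda)^{j-i}\,\ip{U_j}{\psi_i}/\phi_j.\]
Its diagonal entries are $1$. For $k\ge1$, the last bound and (c) give
\[|B_{j,j+k}|\le3\Lambda(7\Lambda)^{-k},\qquad|B_{j,j-k}|\le3\Lambda H(7\Lambda H)^{-k}.\]
For $x\ge1$, every finite sum $\sum_{k\ge1}3x(7x)^{-k}$ is less than $3x/(7x-1)\le1/2$. So $B$ is strictly diagonally dominant, and hence invertible. It follows that $U_0,\dots,U_r$ are linearly independent. But they lie in the row space of $L$, which has dimension at most $r$.

This contradiction shows that $\ip dg<(1+K^r)h_0\le(50\Lambda^2H)^rh_0$. Taking $\nu$ and $g$ to be coordinate vectors proves the inequality.

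\emph{Sharpness.} Take states $x_1,\dots,x_{r+1},t_1,\dots,t_r$, and let $u_i=\one_{\{t_i\}}+\one_{\{x_{i+1}\}}/(\Lambda H)$. For $i\le r$, set
\begin{gather*}
M_0(x_i,\cdot)=\frac{u_i}{2\Lambda},\qquad M_0(t_i,\cdot)=\frac{u_i}2,\\
M(x_i,t_i)=\frac12,\qquad M(t_i,t_i)=1-\frac1{2H},\qquad M(t_i,x_{i+1})=\frac1{2H}.
\end{gather*}
All other entries are zero. The matrix $L=\Lambda M_0$ has rank $r$, and $M\le M_0+L$. The entry $G(x_1,x_{r+1})$ is the product over $i$ of the total discounted weight of the paths from $x_i$ to $x_{i+1}$. Under $M$, each factor is
\[\frac\gamma2\cdot\frac{\gamma/(2H)}{1/H+\gamma/(2H)}\ge\frac{\gamma^2}6\ge\frac1{24}.\]
Under $M_0$, each factor is at most $\frac1{2\Lambda^2H}+\frac1{2\Lambda}\cdot\frac1{\Lambda H}=\frac1{\Lambda^2H}$. \qed

\subsection{Proof of Theorem~\ref{th:depth}}
Fix a policy $\pi$ and a kernel $P$ in $\cU$. Let $M=P^\pi$, $M_0=P_0^\pi$ and
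\begin{equation}\label{eq:L}
L(s,\cdot)=\sum_a\pi(a|s)\,\eta(s,a)\,\one_{N(s,a)},
\end{equation}
where pairs without kernel noise are omitted. By \eqref{eq:flat}, $M\le M_0+L$ and $0\le L\le\Lambda M_0$.

Put $w=w(\cN)$, $D=6\Lambda S^2A$ and $K=6\Lambda HD$. Suppose that $\ip dg\ge(1+K^w)h_0$, and apply Lemma~\ref{le:sweep} with $n=w$. Then $U_j=\sum_zc_j(z)\one_{N(z)}$ with coefficients $c_j(z)\ge0$.

Set $y_{-1}=0$. We claim that the states with $h\le Dy_{j-1}$ contribute at most $\phi_j/2$ to $\ip{U_j}{\psi_j}=\phi_j$. For $j=0$ they contribute nothing. For $j\ge1$, by (c), they contribute at most
\[\ip{U_j}{\min(h,Dy_{j-1})}\le D\ip{U_j}{\psi_{j-1}}\le3\Lambda HD\phi_{j-1}=\phi_j/2.\]
The remaining contribution is a sum of at most $S^2A$ terms $c_j(z)\psi_j(t)$ with $t\in N(z)$, and $\psi_j\le y_j$. So there are a pair $z_j$ and a state $t_j\in N(z_j)$ with
\[h(t_j)>Dy_{j-1},\qquad c_j(z_j)\,y_j\ge\frac{\phi_j}{2S^2A}.\]

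Let $i>j$, so that $h(t_i)>Dy_j$. If $t_i$ belonged to $N(z_j)$, we would have
\[\ip{U_j}{(h-y_j)_+}\ge c_j(z_j)(D-1)y_j\ge\tfrac52\Lambda\phi_j,\]
contrary to (b). Thus each of the $w+1$ sets $N(z_0),\dots,N(z_w)$ contains a state outside all the earlier ones. This contradicts the definition of $w$. Hence $G_M\le(1+K^w)G_{M_0}$, and $1+K^w\le(37\Lambda^2S^2AH)^w$. \qed

\section{Condition number of a Markov chain}\label{app:cond}
\begin{lemma}\label{le:der}
Let $M$ be stochastic. Let $Z$ satisfy $Z\one=0$, $\rank Z\le r$, and $|Z|\le M$ off the diagonal. For $\nu,g\ge0$, put $h=G_Mg$, $d^\top=\nu^\top G_M$ and $h_0=\ip\nu h$. Then
\[\gamma\sum_sd(s)\,|(Zh)(s)|\le2r\,h_0.\]
\end{lemma}

\begin{proof}
For a level $y\ge0$, let $\psi=\min(h,y)$ and $\ell_y=\psi-\gamma M\psi$. If $h(s)\le y$, then $\ell_y(s)\ge\gamma(M(h-y)_+)(s)$. If $h(s)\ge y$, then $\ell_y(s)\ge\gamma(M(y-h)_+)(s)$. In each case the function to which $M$ is applied vanishes at $s$, so diagonal entries play no role. Using $\psi=h-(h-y)_+=y\one-(y-h)_+$ and $Z\one=0$, we get
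\begin{equation}\label{eq:local}
\begin{aligned}
\gamma|(Z\psi)(s)-(Zh)(s)|&\le\ell_y(s)&&\text{if }h(s)\le y,\\
\gamma|(Z\psi)(s)|&\le\ell_y(s)&&\text{if }h(s)\ge y.
\end{aligned}
\end{equation}
Moreover $\ell_y\ge0$ and $\ip d{\ell_y}=\ip\nu\psi\le h_0$.

Let $W$ be the sum to be bounded. We may assume $W>0$, and so $r\ge1$. Give each state an interval of length $\gamma d(s)|(Zh)(s)|$, and discard the states of length zero. Lay the intervals along $[0,W]$ in increasing order of $h$. Cut $[0,W]$ at the points $(k-\frac12)W/r$ for $k=1,\dots,r$. This gives $r+1$ cells, with lengths $W_1=W_{r+1}=W/(2r)$ and $W_j=W/r$ otherwise.

Let $f_j(s)$ be the fraction of the interval of $s$ that lies in cell $j$, and let $\sigma(s)$ be the sign of $(Zh)(s)$. Define
\[U_j=\gamma\sum_sf_j(s)\sigma(s)d(s)Z(s,\cdot),\qquad\text{so that}\quad\ip{U_j}h=W_j.\]
These $r+1$ vectors lie in the row space of $Z$. Hence $\sum_jc_jU_j=0$ for some coefficients with $\max_j|c_j|=1$. Put $C_k=\sum_{j\le k}c_jW_j$. Then $C_0=0$, and pairing the dependence with $h$ gives $C_{r+1}=0$.

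For $1\le k\le r$, let $y$ be the value of $h$ at a state whose closed interval contains the $k$th cut point. States that have a positive fraction in a cell $j\le k$ satisfy $h\le y$. Those that have a positive fraction in a later cell satisfy $h\ge y$. Pairing the dependence with $\psi=\min(h,y)$ and using \eqref{eq:local}, we obtain
\[|C_k|=\Big|C_k-\sum_jc_j\ip{U_j}\psi\Big|\le\ip d{\ell_y}\le h_0.\]

Finally choose $j$ with $|c_j|=1$, so that $W_j=|C_j-C_{j-1}|$. For an end cell this gives $W/(2r)\le h_0$. For any other cell it gives $W/r\le2h_0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:cond}}
Let $Z=M-M_0$, $M_t=M_0+tZ$ and $f(t)=\nu^\top G_{M_t}g$ for $t\in[0,1]$ and $\nu,g\ge0$. Then $f'(t)=\gamma\nu^\top G_{M_t}ZG_{M_t}g$. Off the diagonal, $M_t\ge(1-t\theta)M_0$. So Lemma~\ref{le:der} applies to $M_t$ and $(1-t\theta)Z/\theta$, and gives
\[|f'(t)|\le\frac{2r\theta}{1-t\theta}\,f(t).\]
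Integrating over $[0,1]$ proves both bounds. If $M_0$ is irreducible, so is $M$. Multiplying by $1-\gamma$ and letting $\gamma\to1$ gives the bounds for the stationary distributions.

For sharpness, let $x_i$ lead to $t_i$ with probability $u$ and to an absorbing state otherwise. Let $t_i$ lead to $x_{i+1}$ with probability $\zeta$ and back to $x_i$ otherwise. Let $x_{r+1}$ lead to the absorbing state. As $\gamma\to1$, the entry $G(x_1,x_{r+1})$ tends to $(u\zeta/(1-u+u\zeta))^r$. Changing $u$ from $1/2$ to $(1+\theta)/2$ is a perturbation of rank $r$ and relative size $\theta$. As $\zeta\to0$, it multiplies this limit by $\big(\frac{1+\theta}{1-\theta}\big)^r=1+2r\theta+O(\theta^2)$. \qed

\section{Rank of the adversary}\label{app:table}
We prove Proposition~\ref{pr:table}.

\emph{First two rows.} For a pair $z$ and $s'\in N(z)$, let $\eta(z)$ be the largest value that the kernel noise can take at $(z,s')$. The ball is invariant under permutations of the allowed entries of that row, so $\eta(z)$ does not depend on $s'$. The noise can also take the value $-\eta(z)$, so validity of the kernels forces $P_0(s'|z)\ge\eta(z)$. Thus \eqref{eq:flat} holds with $\Lambda=1$. The rows of the matrix \eqref{eq:L} lie in the span of the vectors $\one_{N(z)}$. Without forbidden transitions, all these vectors equal $\one$.

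\emph{Third row.} Fix $\pi$ and put $f_s(v)=\Omega_s(\pi_s,v)$. Let $V$ be the space of vectors $c\in\mathbb R^\cS$ with $\sum_sc_s\omega_{s,i}(\pi_s)=0$ for $i=1,\dots,k$. Then $\dim V\ge S-k$, and $\sum_sc_sf_s$ is constant for every $c\in V$.

The $f_s$ are finite convex functions, so they are all differentiable at almost every $v$. At such a point, any kernel $P$ formed from maximizers in the definition of $\Omega_s$ satisfies $\nabla f_s(v)=-\gamma(P^\pi-P_0^\pi)(s,\cdot)$. Hence $c^\top(P^\pi-P_0^\pi)=0$ for all $c\in V$.

Take a sequence of such points tending to $v^\pi$. By compactness, a subsequence of the maximizers converges to maximizers at $v^\pi$, and the linear relations pass to the limit. So $\pi$ has a worst-case model with $\rank(P^\pi-P_0^\pi)\le k$. Symmetry and validity give $|P-P_0|\le P_0$, so we may take $L=P^\pi-P_0^\pi$ and $\Lambda=1$. If $|P-P_0|\le\theta P_0$, then Theorem~\ref{th:cond} applies to the same model.

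\emph{Last two rows.} Take $L(s,\cdot)=\Lambda\big(\sum_a\pi(a|s)\min_tP_0(t|s,a)\big)\one$ and $L=\Lambda P_0^\pi$, respectively. \qed

\section{Regret of optimistic robust Q-learning}\label{app:upper}
We prove Theorem~\ref{th:upper}. Write $v_k,Q_k,F_k$ for the quantities used in episode $k$. They are determined at its start. The vectors $v_k$ are nonincreasing in $k$ and lie in $[-H,H]^\cS$. Since $1+\gamma H=H$, every sample $X+\gamma v_k(s')$ lies in $[-H,H]$. Put
\[\rho_k=Q_k-Q^{v_k},\qquad u_k=(v_k-F_k)_+.\]

\subsection{Concentration}
In Algorithm~\ref{alg}, a sample of $z$ collected in episode $k$ has conditional mean $Q^{v_k}(z)$. Let $\mathcal E_k$ be the event that every block completed before episode $k$ has an average within $b$ of the average of its conditional means. There are at most $SAT$ blocks. By the Azuma--Hoeffding inequality, each one fails with probability at most $2e^{-mb^2/(2H^2)}=2e^{-\iota}$.

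In the model-based variant, let $\mathcal E_k$ be the event that every empirical model formed before episode $k$ satisfies
\[|\hat R(z)+\gamma\ip{\hat P(\cdot|z)}v-Q^v(z)|\le b_n\qquad\text{for all }v\in[-H,H]^\cS\]
at each pair $z$ with $n\ge1$ samples. It suffices to check the $2^S$ vertices of the cube. For each vertex, pair and $n\le T$, Hoeffding's inequality bounds the failure probability by $2e^{-S-\iota}$.

In both cases the events $\mathcal E_k$ are decreasing, $\mathcal E_k$ is determined at the start of episode $k$, and $\Pr(\mathcal E_k)\ge1-1/T$. On $\mathcal E_k$ we have $\rho_k\ge0$. For Algorithm~\ref{alg}, this uses that $Q^{v_k}$ is nonincreasing in $k$.

\subsection{Optimism and change of measure}
On $\mathcal E_k$, line 3 gives
\begin{equation}\label{eq:opt}
(\cT^*v_k)(s)\le F_k(s)=(\cT^{\pi_k}v_k)(s)+\sum_a\pi_k(a|s)\rho_k(s,a).
\end{equation}
By monotonicity of $\cT^*$ and induction on $k$, we have $v_k\ge v^*$ and $F_k\ge v^*\ge-H$ on $\mathcal E_k$.

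Let $(R,P)$ be a worst-case model for $\pi_k$ as in the definition of $\Gamma$. Let $d_k$ and $d_k^0$ be the occupation measures of $\pi_k$ under $P$ and $P_0$, extended to pairs by $d(s,a)=d(s)\pi_k(a|s)$. Then $d_k\le\Gamma d_k^0$.

We have $v_k\le F_k+u_k$ and $\cT^{\pi_k}v_k\le R^{\pi_k}+\gamma P^{\pi_k}v_k$. Combine these with \eqref{eq:opt}, subtract $v^{\pi_k}=R^{\pi_k}+\gamma P^{\pi_k}v^{\pi_k}$, and apply $\mu^\top G_{P^{\pi_k}}\ge0$. On $\mathcal E_k$ this gives
\begin{equation}\label{eq:dec}
\ip\mu{v^*-v^{\pi_k}}\le\ip\mu{v_k-v^{\pi_k}}\le\sum_sd_k(s)u_k(s)+\sum_zd_k(z)\rho_k(z).
\end{equation}
The episodes in which $\mathcal E_k$ fails contribute at most $2H$ to the regret in total. From now on, we set $u_k=\rho_k=0$ outside $\mathcal E_k$.

Let $I_k(z)$ indicate that $z$ is visited in episode $k$. Given the past, $d_k^0(z)$ is the expected number of visits to $z$ in that episode. Given a first visit, the expected number of visits is at most $H$. So every $Y\ge0$ determined at the start of episode $k$ satisfies
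\begin{equation}\label{eq:visit}
\E[d_k(z)Y]\le\Gamma H\,\E[I_k(z)Y].
\end{equation}
The same holds for states. On $\mathcal E_k$, a visit to $s$ lowers $v(s)$ by exactly $u_k(s)$, so $\sum_kI_k(s)u_k(s)\le2H$. Therefore
\begin{equation}\label{eq:reg}
\Reg(T)\le2H+2\Gamma SH^2+\E\sum_{k,z}d_k(z)\rho_k(z).
\end{equation}

\subsection{Model-free case}
Fix $z$. Let $q_j$ be the conditional mean of its $j$th sample, and let $q_j=H$ for $j\le0$. This sequence is nonincreasing and lies in $[-H,H]$.

Suppose that sample $j$ is collected in episode $k$. Then $Q_k(z)$ either has its initial value, in which case $j\le m$, or comes from a block whose indices all exceed $j-2m$. In both cases $(\rho_k(z)-2b)_+\le q_{j-2m}-q_j$. Summing over $j$ and telescoping,
\[\sum_kI_k(z)(\rho_k(z)-2b)_+\le4mH.\]
By \eqref{eq:visit}, the last term of \eqref{eq:reg} is at most $2bHT+4\Gamma SAH^2m$. The choice of $m$ gives $2bH\le\epsilon/2$, and the first bound follows.

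\subsection{Model-based case}
Here $\rho_k(z)\le2b_n$ for a pair with $n\ge1$ samples, and $\rho_k(z)\le2H$ for a pair with none. Hence
\[\sum_kI_k(z)\rho_k(z)^2\le4H^2+8H^2(S+\iota)(1+\log T)\le20H^2S\iota^2.\]
By the Cauchy--Schwarz inequality and \eqref{eq:visit}, the last term of \eqref{eq:reg} is at most
\[\sqrt{HT}\,\sqrt{\Gamma H\cdot SA\cdot20H^2S\iota^2}\le5H^2S\iota\sqrt{\Gamma AT}.\]
If $\Gamma\le T$, the other two terms add up to at most $4SH^2\sqrt{\Gamma T}$. If $\Gamma>T$, the trivial bound $2HT$ suffices. \qed

\section{Lower bound}\label{app:lower}
We prove Theorem~\ref{th:lower}. Choose $N_1,\dots,N_w\in\cN$ and states $t_i\in N_i$ that lie in no earlier set. Add new states $x_1,\dots,x_{w+1}$ and an absorbing sink. Episodes start at $x_1$. Put $\zeta=2w/H\le1/8$ and $\lambda=32\epsilon\le1/2$. Both actions have the same nominal transitions:
\begin{itemize}
\item For $i\le w$, the state $x_i$ leads to a uniformly random state of $N_i$.
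\item The state $t_i$ leads to $x_{i+1}$ with probability $\zeta$, and to $x_i$ otherwise.
\item Every other state, including $x_{w+1}$, leads to the sink.
\end{itemize}
At the pairs $(x_i,a)$ with $i\le w$, the adversary may choose any distribution on $N_i$. There is no other uncertainty. So \eqref{eq:flat} holds with $\eta=1$ and $\Lambda=n$.

At $x_i$ with $i\le w$, action $1$ has reward $0$ and action $2$ has reward $-1$. At $x_{w+1}$, rewards take the values $\pm1$, with mean $0$ for the good action and mean $-\lambda$ for the bad action. All other rewards are $0$. We consider the two instances that differ only in which action is good. In both, $v^*=0$.

\emph{The choice at $x_{w+1}$ matters.} Let the adversary send $(x_i,1)$ to $t_i$ with probability one, and leave the other pairs unchanged. Let $\tau$ be the time at which the chain that always plays action $1$ reaches $x_{w+1}$. Then $\E\tau=2w/\zeta=H$, so Jensen's inequality gives $\E\gamma^\tau\ge\gamma^H\ge1/4$.

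Couple any stationary policy $\pi$ with this chain until it first plays action $2$ at some $x_i$ with $i\le w$. If that happens before $\tau$, the policy loses at least $\gamma^\tau$. Otherwise it reaches $x_{w+1}$ at time $\tau$. All mean rewards are nonpositive, so
\begin{equation}\label{eq:loss}
v^*(x_1)-v^\pi(x_1)\ge\frac\lambda4\,\pi(\mathrm{bad}\mid x_{w+1}).
\end{equation}

\emph{The nominal system rarely reaches $x_{w+1}$.} Define $f(x_i)=(4\zeta)^{w+1-i}$, $f(t_i)=\frac54f(x_i)$, and $f=0$ elsewhere. From $t_i$, the expected next value of $f$ is at most $\zeta f(x_{i+1})+f(x_i)=f(t_i)$.

From $x_i$, the next state is $t_i$ with probability at most $1/2$. The set $N_i$ contains no $t_j$ with $j>i$, so every other successor has $f\le4\zeta f(t_i)\le f(t_i)/2$. The expected next value of $f$ is therefore at most $\frac34f(t_i)<f(x_i)$.

Thus $f$ is a nonnegative supermartingale along nominal trajectories, whatever actions are played. An episode visits $x_{w+1}$ at most once, and it does so with probability at most $f(x_1)=(8w/H)^w$.

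\emph{Testing.} One reward observed at $x_{w+1}$ has Kullback--Leibler divergence at most $\lambda^2/(1-\lambda^2)\le2\lambda^2$ between the two instances. By the chain rule, $T$ episodes have divergence at most $2\lambda^2T(8w/H)^w$. This is at most $1/2$ when
\[T\le\frac1{4\lambda^2}\Big(\frac H{8w}\Big)^w=\frac1{4096\,\epsilon^2}\Big(\frac H{8w}\Big)^w.\]
Pinsker's inequality then bounds the total variation distance by $1/2$. So on one of the two instances, $\E\,\hat\pi(\mathrm{bad}\mid x_{w+1})\ge1/4$. By \eqref{eq:loss}, the expected loss there is at least $\lambda/16=2\epsilon$.

\emph{$L_p$ balls.} Take $N_i=\{t_i,o\}$ for one further state $o$. The instance then has $2w+3$ states. The distributions on $N_i$ are exactly the zero-sum $L_p$ perturbations of $(\frac12,\frac12)$ of radius $2^{1/p-1}$. So the instance is an \texttt{sa}-rectangular $L_p$ robust MDP. The adversary above perturbs only one action per state, so it is also feasible for \texttt{s}-rectangular balls of the same radius, and the proof is unchanged. In both cases, Proposition~\ref{pr:table} gives rank at most $w$ with ratio $1$. \qed

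\end{document}
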